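\documentclass[12pt]{extarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf Exact rates in the invariance principle for randomly projected inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,Z\in\R^n$ and $S\in\R^{m\times n}$ be independent, each with i.i.d.\ standardized entries. Duan, Popescu and Zhou proved that $W=X^TS^TSZ/\sqrt{mn(m+n)}$ is within Kolmogorov distance $O(m^{-1/2}+n^{-1/2})$ of both $T=X^TZ/\sqrt n$ and a standard normal variable $G$, and suggested that the normal approximation is optimal. We show that it is not. Under finite fourth moments, with $\lambda=m/(m+n)$,
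\[
\sup_t\left|\p(W\le t)-\p\big(\sqrt\lambda\,T+\sqrt{1-\lambda}\,G\le t\big)\right|\le C\left(\frac1m+\frac1n\right).
\]
Consequently the distance from $W$ to $G$ is $O(1/m+\lambda^{3/2}/\sqrt n)$, and the distance to $T$ is $O(1/m+1/\sqrt n)$. Both rates are attained for all large $m$ and $n$. We also obtain a second order Edgeworth expansion, which needs no smoothness assumption until $m$ approaches $n^2$. The proofs rest on a central limit theorem with rate $1/m$ for projections of two fixed vectors.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Johnson--Lindenstrauss lemma; random projection; inner product; invariance principle; Berry--Esseen bound; Edgeworth expansion}

\section{Introduction}

Multiplying high dimensional data by a random matrix is one of the simplest ways to reduce its dimension. The justification is the Johnson--Lindenstrauss lemma \cite{JL}: any $k$ points can be mapped linearly into dimension $O(\eps^{-2}\log k)$ while every distance changes by a factor of at most $1\pm\eps$. For two fixed unit vectors, a random projection into $\R^m$ perturbs the inner product by about $m^{-1/2}$.

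When the data are random, one can ask instead how much the \emph{law} of the inner product changes. Throughout, $x,z,s$ are independent random variables with mean $0$ and variance $1$. The vectors $X,Z\in\R^n$ and the $m\times n$ matrix $S$ consist of mutually independent copies of $x$, $z$ and $s$ respectively. Put
\[
W=\frac{X^TS^TSZ}{\sqrt{mn(m+n)}},\qquad T=\frac{X^TZ}{\sqrt n}.
\]
Let $G$ be a standard normal variable independent of everything else, with distribution function $\Phi$. We write $F_U(t)=\p(U\le t)$, $\|\cdot\|$ for the supremum norm, and $d_K(U,V)=\|F_U-F_V\|$.

\begin{theorem}[Duan, Popescu and Zhou {\cite[Theorem 5]{DPZ}}]\label{thm:DPZ}
If $\E|x|^3$, $\E z^4$ and $\E s^8$ are finite, then $d_K(W,G)$ and $d_K(W,T)$ are $O(m^{-1/2}+n^{-1/2})$.
\end{theorem}

The term $m^{-1/2}$ matches the Johnson--Lindenstrauss distortion. The authors of \cite{DPZ} argue heuristically that neither term can be improved in the bound for $d_K(W,G)$, and they ask whether the bound for $d_K(W,T)$ can be improved. We determine the optimal form of both bounds. Our results are the following.
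\begin{enumerate}
\item Up to an error $O(1/m+1/n)$, the projection rescales $T$ and adds independent Gaussian noise. This holds for all $m,n$ and includes discrete entries. It needs four moments of $s$ instead of eight.
\item The optimal rate for $d_K(W,T)$ is $1/m+1/\sqrt n$. For $d_K(W,G)$ both terms of Theorem~\ref{thm:DPZ} improve: when $m\le n$, the optimal rate is $1/m+m^{3/2}/n^2$.
\item We compute the leading error terms explicitly. For example, $m\,d_K(W,G)$ tends to the universal constant $0.1376\ldots$ when $m\to\infty$ and $m=o(n^{4/5})$.
\end{enumerate}

Section~\ref{sec:main} contains the statements. Section~\ref{sec:fixed} treats fixed vectors, and Section~\ref{sec:random} averages the result over $X$ and $Z$. Section~\ref{sec:rates} proves the matching lower bounds and examines the hypotheses.

\subsection{Brief review of related normal approximations}

To our knowledge, Theorem~\ref{thm:DPZ} is the best previous bound for $W$ with general entries. The companion problem for the norm $|SX|^2$ is studied in \cite{DPM}. For fixed vectors $a,b$, the variance and asymptotic normality of $\langle Sa,Sb\rangle$ are well known; see \cite{LHC,WZD}. Li and Woodruff \cite{LW} bound the total variation distance from a product of independent Gaussian matrices to a Gaussian matrix. Liu \cite{Liu}, relying on estimates from a recent preprint, gives a Wasserstein bound for bilinear forms in log-concave vectors. These two bounds also decay as the inverse square root of a dimension or an effective rank.

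Faster rates are known in other settings. Klartag and Sodin \cite{KS} obtained the rate $1/n$ for sums with typical spherical weights, and Bentkus and G\"otze \cite{BG} obtained it for quadratic forms in sums of i.i.d.\ vectors. We borrow two ideas from this area. One is G\"otze's symmetrization of the characteristic function of a quadratic form \cite{Gotze}. The other is that a Gaussian scale mixture differs from the normal law only to second order in the fluctuation of the scale; see Bobkov, Chistyakov and G\"otze \cite{BCG}. In our problem the mixture also has a random center, which depends on the scale and may be discrete. Lemma~\ref{lem:cross} shows that the cancellation survives.

\section{Main theorems}\label{sec:main}

We assume $\beta=\E s^4<\infty$, except in Proposition~\ref{prop:moments}. The first theorem concerns two fixed vectors. It gives the rate $1/m$ when they are sufficiently spread out and close to orthogonal.

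\begin{theorem}[CLT for fixed vectors]\label{thm:fixed}
For unit vectors $a,b\in\R^n$ put
\[
r=\langle a,b\rangle,\quad R=\frac{\langle Sa,Sb\rangle-mr}{\sqrt m},\quad
\delta=r^2+\beta\sum_{j=1}^n(a_j^4+b_j^4),\quad \eta=\delta+\frac1m .
\]
Then $d_K(R,G)\le C\eta$ with an absolute constant $C$. Moreover, let
\[
v=r^2+(\beta-3)\sum_{j=1}^na_j^2b_j^2,\qquad
\Pi=\frac v2\,\Phi''-\frac r{\sqrt m}\,\Phi'''+\frac1{4m}\,\Phi^{(4)} .
\]
There is a bounded nondecreasing function $\omega$, depending only on the law of $s$, such that $\omega(0+)=0$ and
\begin{equation}\label{eq:fixed}
\|F_R-\Phi-\Pi\|\le\eta\,\omega(\eta).
\end{equation}
\end{theorem}

For random vectors, define
\[
\lambda=\frac m{m+n},\qquad T_\lambda=\sqrt\lambda\,T+\sqrt{1-\lambda}\,G,\qquad
\eps_n=\frac{\E[x^2(x^2\wedge n)]+\E[z^2(z^2\wedge n)]}n .
\]
We always have $\eps_n\to0$. If $x,z$ have finite third moments then $\eps_n=o(n^{-1/2})$, and if they have finite fourth moments then $\eps_n=O(1/n)$.

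\begin{theorem}[Invariance principle with Gaussian noise]\label{thm:noise}
For all $m,n\ge1$,
\begin{equation}\label{eq:noise}
d_K(W,T_\lambda)\le C\Big(\frac1m+\beta\eps_n\Big).
\end{equation}
If $\E|x|^3$ and $\E|z|^3$ are finite, then also
\begin{equation}\label{eq:third}
d_K(W,G)\le C\Big(\frac1m+\frac{\lambda^{3/2}}{\sqrt n}+\beta\eps_n\Big),\qquad
d_K(W,T)\le C\Big(\frac1m+\frac1{\sqrt n}+\beta\eps_n\Big).
\end{equation}
The constant $C$ depends only on the law of $xz$.
\end{theorem}

\begin{remark}
The bounds \eqref{eq:third} replace $m^{-1/2}$ by $m^{-1}$ in both parts of Theorem~\ref{thm:DPZ}, under weaker hypotheses. By \eqref{eq:noise}, the CLT for $W$ needs only second moments of $x$ and $z$. The law of $s$ may vary with $m$ and $n$. In particular, the theorem covers the sparse projections of \cite{LHC}, whose entries are nonzero with probability $1/\beta$.
\end{remark}

In the next two theorems the three laws are fixed and have finite fourth moments. Constants may depend on these laws. The notation $o(\cdot)$ refers to $m\wedge n\to\infty$, with no restriction on $m/n$. Put
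\[
\gamma=\E x^3\,\E z^3,\qquad B=\E x^4+\E z^4-2\ge0,\qquad \kappa=\E x^4\,\E z^4-3,
\]
and
\begin{align*}
\Psi_\lambda&=\frac{(\beta-2)\lambda}2\,\Phi''+\frac{2+2\lambda(2-\lambda)+B\lambda(1+\lambda)}8\,\Phi^{(4)},\\
H_\lambda&=\Phi-\frac{\gamma\lambda^{3/2}}{6\sqrt n}\,\Phi'''+\frac{\kappa\lambda^2}{24n}\,\Phi^{(4)}+\frac{\gamma^2\lambda^3}{72n}\,\Phi^{(6)} .
\end{align*}
Let $g(u)=\E e^{iuxz}$. \emph{Cram\'er's condition} means $\limsup_{|u|\to\infty}|g(u)|<1$. We call $xz$ \emph{lattice} if it is supported on an arithmetic progression.

\begin{theorem}[Edgeworth expansion]\label{thm:edge}
Under finite fourth moments,
\begin{align}
\Big\|F_W-F_{T_\lambda}-\frac{\Psi_\lambda}m\Big\|&\le o\Big(\frac1m+\frac1n\Big)+\frac Cn\,e^{-cn^2/m},\label{eq:edge1}\\
\Big\|F_W-H_\lambda-\frac{\Psi_\lambda}m\Big\|&\le o\Big(\frac1m+\frac1n\Big)+\frac C{\sqrt n}\,e^{-cn^2/m}.\label{eq:edge2}
\end{align}
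Under Cram\'er's condition both exponential terms can be omitted.
\end{theorem}

\begin{theorem}[Exact rates]\label{thm:rates}
Assume finite fourth moments.
\begin{enumerate}[(a)]
\item For all $m,n$,
\[
d_K(W,G)\le C\Big(\frac1m+\frac{\lambda^{3/2}}{\sqrt n}\Big),\qquad
d_K(W,T)\le C\Big(\frac1m+\frac1{\sqrt n}\Big).
\]
For all sufficiently large $m$ and $n$, the first inequality can be reversed, with another positive constant, if $\gamma\ne0$. The second can be reversed if $xz$ is lattice.
\item If $m\to\infty$ and $m=o(n)$, then
\[
m\,d_K(W,T_\lambda)\to\tfrac14\|\Phi^{(4)}\|=0.1376\ldots
\]
The same limit holds for $m\,d_K(W,G)$ if in addition $\gamma=0$ or $m=o(n^{4/5})$. It holds for $m\,d_K(W,T)$ if $m=o(\sqrt n)$.
\item If $xz$ is not lattice, then
\[
d_K(W,T)\le C\Big(\frac1m+\frac{|\gamma|\sqrt n}{m+n}\Big)+o(n^{-1/2}).
\]
If also $\gamma\neq0$, then $d_K(W,T)\ge c\big(\frac1m+\frac{\sqrt n}{m+n}\big)-o(n^{-1/2})$ for large $m,n$. Under Cram\'er's condition both remainders are $o(1/n)$.
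\end{enumerate}
\end{theorem}

\begin{remark}
Projection can make the inner product much closer to normal than it was. If $\gamma\ne0$, then $d_K(T,G)$ has order $n^{-1/2}$. In contrast, $d_K(W,G)$ reaches its smallest order, $n^{-4/5}$, at $m\asymp n^{4/5}$. If $\gamma=0$, as for random signs, then \eqref{eq:edge2} gives $d_K(W,G)=O(1/m+1/n)$ for $m\le cn^2/\log n$. Finally, \eqref{eq:edge1} with $m=n$ shows that the linear dependence on $\beta$ in \eqref{eq:noise} is optimal.
\end{remark}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

The variable $R$ is a normalized sum of $m$ i.i.d.\ terms, one for each row of $S$. Each term is close in law to a product of two independent normal variables. Its third moment is therefore small, and its characteristic function stays away from $1$ in modulus on a long interval. We quantify these two facts and then apply Fourier inversion. Constants in this section are absolute unless they carry a subscript.

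We use two standard facts. The first is Esseen's smoothing inequality \cite[XVI.3]{Feller}. Let $F$ be a distribution function, and let $H$ have bounded variation and a bounded derivative, with $H(-\infty)=0$ and $H(\infty)=1$. Then their Fourier--Stieltjes transforms satisfy
\begin{equation}\label{eq:esseen}
\|F-H\|\le\frac1\pi\int_{-L}^L\frac{|\widehat F(t)-\widehat H(t)|}{|t|}\,dt+\frac{24\|H'\|}{\pi L},\qquad L>0 .
\end{equation}
The second is that, for i.i.d.\ centered $y_j$ with $\E|y_1|^p<\infty$ and $p\ge2$,
\begin{equation}\label{eq:UI}
\Big\{\Big|\sum_{j\le n}e_jy_j\Big|^p:\ n\ge1,\ \sum_j e_j^2\le1\Big\}\quad\text{is uniformly integrable.}
\end{equation}
To see this, split $y_j$ into a bounded centered part and a centered part of small $L^p$ norm. Then apply the Marcinkiewicz--Zygmund bound $\E|\sum e_jy_j|^q\le C_q\E|y_1|^q$, with $q=2p$ to the first part and $q=p$ to the second.

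\subsection{The contribution of one row}

Let $(s_1,\dots,s_n)$ be a row of $S$. For $I\subset\{1,\dots,n\}$ put $U_I=\sum_{j\in I}a_js_j$ and $V_I=\sum_{j\in I}b_js_j$, and write $U,V$ for the full sums. Then
\[
UV-r=Q+D,\qquad Q=\sum_{j\ne k}a_jb_ks_js_k,\qquad D=\sum_ja_jb_j(s_j^2-1).
\]
With $\psi(u)=\E e^{iu(Q+D)}$ we have $\widehat F_R(t)=\psi(t/\sqrt m)^m$. We will expand to fourth order in $Q$ but only to second order in $D$, which is why four moments of $s$ suffice. The vectors $p_j=(a_j,b_j)\in\R^2$ satisfy
\begin{equation}\label{eq:lyap}
\beta\sum_j|p_j|^4\le2\delta .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $\delta\le1$. Then $\E Q=\E D=\E QD=0$, $|v|\le\delta$, and
\[
\E Q^2+\E D^2=1+v,\quad \E D^2\le\delta,\quad \E DQ^2=O(\delta),\quad \E Q^3=6r+O(\delta),\quad \E Q^4\le C .
\]
For a fixed law of $s$, the families $\{Q^4\}$ and $\{D^2/\delta\}$ are uniformly integrable, and $\E Q^4\to9$ as $\delta\to0$.
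\end{lemma}

\begin{proof}
The first three identities follow from independence. Put $\nu=\sum a_j^2b_j^2$. Since $|\beta-3|\le2\beta$, we have $|v|\le r^2+2\beta\nu\le\delta$.

The matrix $M=ab^T+ba^T=(q_{jk})$ has eigenvalues $r+1$, $r-1$ and zeros. Also $Q=\sum_{j<k}q_{jk}s_js_k$ and $(M^2)_{jj}\le2|p_j|^2$. Hence
\[
\E Q^2=1+r^2-2\nu,\qquad \E D^2=(\beta-1)\nu,\qquad
\E DQ^2=(\beta-1)\sum_ja_jb_j\sum_{k\ne j}q_{jk}^2=O(\delta).
\]
Let $\Delta$ be the diagonal part of $M$. Only triangles and triple edges contribute to $\E Q^3$, so
\[
\E Q^3=\tr(M-\Delta)^3+(\E s^3)^2\sum_{j<k}q_{jk}^3 .
\]
The trace equals $\tr M^3-3\tr(M^2\Delta)+2\tr\Delta^3=6r+2r^3+O(\delta)$, and $|r|^3\le\delta$. By Cauchy--Schwarz, the last term has modulus at most
\[
C\beta\sum_j|a_j|^3\sum_k|b_k|^3\le C\beta\Big(\sum_j a_j^4\sum_k b_k^4\Big)^{1/2}\le C\delta .
\]

Averaging over a uniformly random subset $I$ gives $Q=4\,\E_I[U_IV_{I^c}]$, and so $Q^4\le4^4\,\E_I[U_I^4V_{I^c}^4]$. For fixed $I$ the two factors are independent, and each has mean at most $3+\delta$. This bounds $\E Q^4$. Uniform integrability is preserved by independent products and by convex combinations, so \eqref{eq:UI} gives it for $Q^4$. For $D^2/\delta$, apply \eqref{eq:UI} with $y_j=s_j^2-1$ and $p=2$.

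As $\delta\to0$, Lyapunov's theorem and \eqref{eq:lyap} show that $(U,V)$ converges in law to a standard normal vector. Since $Q=UV-r-D$ and $r+D\to0$ in probability, $\E Q^4\to9$.
\end{proof}

\begin{lemma}[Small frequencies]\label{lem:small}
For $\delta\le1$ and $|u|\le1$,
\begin{equation}\label{eq:small}
|\psi(u)-e^{-u^2/2}|\le C(\delta u^2+u^4).
\end{equation}
For a fixed law of $s$, as $\delta\to0$ and $u\to0$,
\begin{equation}\label{eq:small2}
\psi(u)=1-\frac{1+v}2u^2-iru^3+\frac38u^4+o(\delta u^2+u^4).
\end{equation}
\end{lemma}

\begin{proof}
Write
\[
e^{iu(Q+D)}=e^{iuQ}+iuDe^{iuQ}+e^{iuQ}(e^{iuD}-1-iuD).
\]
Expand $e^{iuQ}$ to orders four, two and zero in the three terms respectively, and expand $e^{iuD}$ to order two. Put $\Lambda=1\wedge(|uQ|+|uD|)$. The three remainders are bounded by constant multiples of $u^4Q^4\Lambda$, $|u|^3|D|Q^2\Lambda$ and $u^2D^2\Lambda$. The middle one is at most the sum of the other two. Therefore
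\[
\psi(u)=1-\frac{1+v}2u^2-\frac{iu^3}6\big(\E Q^3+3\E DQ^2\big)+\frac{u^4}{24}\E Q^4
+O\big(\E[(u^2D^2+u^4Q^4)\Lambda]\big).
\]
Lemma~\ref{lem:moments} and the inequalities $|ru^3|\le\sqrt\delta|u|^3\le\delta u^2+u^4$ give \eqref{eq:small}. For \eqref{eq:small2}, note that $\delta|u|^3=o(\delta u^2+u^4)$. Also $\Lambda\to0$ in probability, so the last expectation is $o(\delta u^2+u^4)$ by uniform integrability.
\end{proof}

\begin{lemma}[Large frequencies]\label{lem:large}
For each $K\ge1$ there are $\delta_K,c_K>0$, depending only on $K$, such that
\[
|\psi(u)|\le1-c_K(1\wedge u^2)\qquad\text{whenever }\delta\le\delta_K\text{ and }|u|\le K/\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_I=\sum_{j\in I}p_jp_j^T$, and let $\Sigma$ be the full sum, which has diagonal entries $1$ and off-diagonal entries $r$. For a uniformly random $I$, the squared Hilbert--Schmidt norm of $\Sigma_I-\Sigma/2$ has mean $\frac14\sum|p_j|^4\le\delta/2$. So we can fix $I$ such that both $\Sigma_I$ and $\Sigma_{I^c}$ are within $2\sqrt\delta$ of $\frac12\mathrm{Id}$ in operator norm.

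For $w\in\R^2$ put $\mu(w)=\E\exp(i\sum_{j\notin I}s_j\langle w,p_j\rangle)$. If $s'$ is an independent copy of $s$, then
\[
|\E e^{iys}|^2=\E\cos(y(s-s'))\le1-y^2+\beta y^4/3,\qquad y\in\R .
\]
For $\delta\le1/64$, this and \eqref{eq:lyap} give
\begin{equation}\label{eq:mu}
|\mu(w)|^2\le\exp\Big(-\frac{|w|^2}4+\delta|w|^4\Big)\le e^{-|w|^2/8}\qquad\text{if }|w|\le\frac1{3\sqrt\delta}.
\end{equation}

Now we symmetrize. Let $(U_I',V_I')$ be an independent copy of $(U_I,V_I)$, and put $\zeta=(V_I-V_I',\,U_I-U_I')$. Conditioning on $(s_j)_{j\notin I}$ and applying Cauchy--Schwarz gives
\[
|\psi(u)|^2\le\E\big[e^{iu(U_IV_I-U_I'V_I')}\mu(u\zeta)\big]\le\E|\mu(u\zeta)| .
\]
By \eqref{eq:lyap} and Lyapunov's theorem, $\zeta$ converges in law to a standard normal vector along any sequence with $\delta\to0$, even if the law of $s$ varies. Thus, for $\delta\le\delta_K$, the event $\{\frac1{6K}\le|\zeta|\le\frac1{3K}\}$ has probability bounded below in terms of $K$ alone. On this event \eqref{eq:mu} gives $|\mu(u\zeta)|\le\exp(-u^2/(576K^2))$. Off it we use $|\mu|\le1$.
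\end{proof}

\subsection{Summing over the rows}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $H=\Phi+\Pi$. Since $|v|\le\eta$ and $|r|/\sqrt m\le\eta$, we have $\|\Pi\|+\|\Pi'\|\le C\eta$. Also
\[
\widehat H(t)=e^{-t^2/2}\Big(1-\frac v2t^2-\frac{irt^3}{\sqrt m}+\frac{t^4}{4m}\Big).
\]
Fix $K\ge1$ and suppose that $\eta$ is small enough in terms of $K$. By \eqref{eq:small}, there is an absolute $u_1\in(0,1)$ such that $|\psi(u)|\le e^{-u^2/4}$ for $|u|\le u_1$. Using \eqref{eq:small} again to compare $m$-th powers, we get
\begin{equation}\label{eq:dom}
|\widehat F_R(t)-\widehat H(t)|\le C\eta\,(t^2+t^4)e^{-t^2/8},\qquad|t|\le u_1\sqrt m .
\end{equation}
Apply \eqref{eq:esseen} with $L=K/\eta$. Then $L\le Km$, and $L/\sqrt m\le K/\sqrt\delta$ because $\eta\ge\sqrt{\delta/m}$. By Lemma~\ref{lem:large}, $|\widehat F_R(t)|\le e^{-c_Ku_1^2m}$ for $u_1\sqrt m\le|t|\le L$. The transform $\widehat H$ is also exponentially small there, so this range contributes at most $C_K/m^2\le C_K\eta^2$. Hence
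\begin{equation}\label{eq:sum}
\frac{\|F_R-H\|}\eta\le\int_{|t|\le u_1\sqrt m}\frac{|\widehat F_R(t)-\widehat H(t)|}{\eta|t|}\,dt+C_K\eta+\frac CK .
\end{equation}
Taking $K=1$ and using \eqref{eq:dom} gives $\|F_R-H\|\le C\eta$ for small $\eta$. For other $\eta$ this follows from $\|F_R-H\|\le1+C\eta$. The first assertion follows.

Now fix the law of $s$ and take any sequence with $\eta\to0$. For fixed $t$, \eqref{eq:small2} gives
\[
m\log\psi\Big(\frac t{\sqrt m}\Big)=-\frac{t^2}2-\frac v2t^2-\frac{irt^3}{\sqrt m}+\Big(\frac38-\frac18\Big)\frac{t^4}m+o(\eta),
\]
so $\widehat F_R(t)-\widehat H(t)=o(\eta)$. By \eqref{eq:dom} and dominated convergence, the integral in \eqref{eq:sum} tends to $0$. Since $K$ is arbitrary, $\|F_R-H\|=o(\eta)$. We may thus take $\omega(\eta_0)$ to be the supremum of $\|F_R-H\|/\eta$ over all $m,n,a,b$ with $\eta\le\eta_0$.
\end{proof}

\section{Proof of Theorems \ref{thm:noise} and \ref{thm:edge}}\label{sec:random}

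We condition on $X,Z$ and apply Theorem~\ref{thm:fixed}. This leaves a normal law with a random center and a random variance. Under fourth moments the variance fluctuates by about $n^{-1/2}$, and Lemma~\ref{lem:cross} shows that the average effect of this fluctuation is only $O(1/n)$. Lemma~\ref{lem:Tlambda} expands the law of $T_\lambda$. Both lemmas are proved in Section~\ref{sec:lemmas}.

Write
\[
\rho=\sqrt\lambda,\qquad\theta=\sqrt{1-\lambda},\qquad\tau=\frac{n\theta^2}{\rho^2},\qquad Y=\frac{t-\rho T}\theta .
\]
For $\lambda=m/(m+n)$ we have $\tau=n^2/m$. Note that $\E\Phi(Y)=F_{T_\lambda}(t)$. The next two lemmas hold for $n\ge5$, uniformly in $\lambda\in(0,1)$.

\begin{lemma}\label{lem:cross}
Let $w=w(x,z)$ satisfy $\E w=\E[wxz]=0$ and $\E w^2+\E[|w|x^2z^2]\le A$, where $A\ge1$. Put
\[
J_w(t)=\E\Big[\Phi''(Y)\,\frac1n\sum_{j=1}^nw(x_j,z_j)\Big].
\]
Then $\|J_w\|\le CA/n$, where $C$ depends only on the law of $xz$. For fixed $w$, as $n\to\infty$,
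\[
\Big\|J_w-\frac{\rho^2\theta^2}{2n}\E[wx^2z^2]\,\Phi^{(4)}\Big\|\le o(1/n)+\frac{C\sqrt A}ne^{-c\tau}.
\]
Under Cram\'er's condition the last term can be omitted.
\end{lemma}

\begin{lemma}\label{lem:Tlambda}
If $x,z$ have finite fourth moments, then $\|F_{T_\lambda}-H_\lambda\|\le o(1/n)+Cn^{-1/2}e^{-c\tau}$. The left side is $o(n^{-1/2})$ if $xz$ is not lattice, and $o(1/n)$ under Cram\'er's condition.
\end{lemma}

We also need the Berry--Esseen theorem \cite[XVI.5]{Feller}: a sum of independent centered variables $\xi_j$ with total variance one is within $C\sum\E|\xi_j|^3$ of $G$ in Kolmogorov distance. Splitting $\theta G$ into arbitrarily many i.i.d.\ pieces, we obtain
\begin{equation}\label{eq:BE}
d_K(T_\lambda,G)\le C\,\E|xz|^3\,\frac{\lambda^{3/2}}{\sqrt n},\qquad0<\lambda\le1 .
\end{equation}

\subsection{Conditioning on the vectors}

Put
\[
\alpha_1=\frac{|X|^2}n-1,\quad\alpha_2=\frac{|Z|^2}n-1,\quad N=\frac{|X||Z|}n,\quad h=N^2-1=\alpha_1+\alpha_2+\alpha_1\alpha_2 .
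\]
Let $\cE$ be the event that $|\alpha_1|,|\alpha_2|\le\frac12$ and $x_j^2,z_j^2\le n$ for all $j$. On $\cE$ we have $\frac12\le N\le\frac32$, and we use the notation of Theorem~\ref{thm:fixed} with $a=X/|X|$ and $b=Z/|Z|$. Then $r=T/(N\sqrt n)$ and $W=\rho T+\theta NR$. Thus, on $\cE$,
\begin{equation}\label{eq:cond}
\p(W\le t\mid X,Z)=F_R(Y/N),\qquad
\delta\le\frac{4T^2}n+\frac{4\beta}{n^2}\sum_j\big[(x_j^2\wedge n)^2+(z_j^2\wedge n)^2\big],
\end{equation}
where $F_R$ is computed with $a,b$ fixed. By the heat equation, the $k$-th derivative in $h$ of $\Phi(y/\sqrt{1+h})$ is $(2+2h)^{-k}\Phi^{(2k)}(y/\sqrt{1+h})$. So on $\cE$, uniformly in $t$,
\begin{equation}\label{eq:heat}
\Phi(Y/N)=\Phi(Y)+\frac h2\Phi''(Y)+\frac{h^2}8\Phi^{(4)}(Y)+O(|h|^3).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Since $y(y\wedge n)\ge y-\frac14$ for $y\ge0$, we have $n\eps_n\ge\frac32$. As $\beta\ge1$, we may assume $\eps_n\le\frac14$, and then $n\ge6$. Let
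\[
\bar\alpha_1=\frac1n\sum_j\big(x_j^2\wedge n-\E[x^2\wedge n]\big),
\]
and define $\bar\alpha_2$ in the same way from $Z$. Then $\E\bar\alpha_1^2+\E\bar\alpha_2^2\le\eps_n$. With probability at least $1-\eps_n$, all $x_j^2,z_j^2$ are at most $n$, and in that case $|\alpha_1-\bar\alpha_1|+|\alpha_2-\bar\alpha_2|\le\eps_n$. Chebyshev's inequality now gives $\p(\cE^c)\le17\eps_n$. By \eqref{eq:cond}, $\E[\delta;\cE]\le8\beta\eps_n$.

Theorem~\ref{thm:fixed} and \eqref{eq:heat} show that, on $\cE$,
\[
\p(W\le t\mid X,Z)=\Phi(Y)+\frac{\bar\alpha_1+\bar\alpha_2}2\Phi''(Y)+O\Big(\frac1m+\delta+\eps_n+\bar\alpha_1^2+\bar\alpha_2^2\Big).
\]
By Cauchy--Schwarz, $\E[|\bar\alpha_1+\bar\alpha_2|;\cE^c]\le C\eps_n$. Taking expectations, we find
\[
F_W=F_{T_\lambda}+\tfrac12J_w+O(1/m+\beta\eps_n),
\]
where $w$ is $x^2\wedge n+z^2\wedge n$ minus its mean. Lemma~\ref{lem:cross} applies with $A=2n\eps_n+2\le4n\eps_n$, which proves \eqref{eq:noise}. The bounds \eqref{eq:third} follow from \eqref{eq:BE}, used at $\lambda$ and at $1$.
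\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
By \eqref{eq:UI} and the $L^1$ law of large numbers, the variables
\[
\Gamma=1+T^2+n\alpha_1^2+n\alpha_2^2+\frac1n\sum_j(x_j^4+z_j^4)
\]
are uniformly integrable as $n$ varies. On $\cE^c$ we have $\Gamma\ge n/4$. Hence $\E[\Gamma;\cE^c]\to0$ and $\p(\cE^c)=o(1/n)$. Cauchy--Schwarz then gives $\E[|\alpha_1+\alpha_2|;\cE^c]=o(1/n)$.

On $\cE$ we have $\delta+h^2\le C\Gamma/n$. Insert \eqref{eq:fixed} and \eqref{eq:heat} into \eqref{eq:cond}, and make four replacements:
\begin{itemize}
\item $\Pi(Y/N)$ by $\Pi(Y)$, at a cost $O(\eta|h|)$, since each $y\Phi^{(k)}(y)$ with $k\ge1$ is bounded;
\item $r=T/(N\sqrt n)$ by $T/\sqrt n$;
\item $\sum a_j^2b_j^2=(nN)^{-2}\sum x_j^2z_j^2$ by $1/n$;
\item $h^2$ by $(\alpha_1+\alpha_2)^2$.
\end{itemize}
We know that $\Gamma$ is bounded in probability, and that $\alpha_1,\alpha_2\to0$ and $n^{-1}\sum x_j^2z_j^2\to1$ in probability. So these four errors, together with the remainders $\eta\omega(\eta)$ and $|h|^3$, are bounded uniformly in $t$ by $(1/m+1/n)\Lambda$, where $0\le\Lambda\le C\Gamma$ and $\Lambda\to0$ in probability. (Set $\Lambda=0$ off $\cE$.) Uniform integrability gives $\E\Lambda\to0$. Using the estimates on $\cE^c$ above, we conclude that
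\begin{equation}\label{eq:avg}
F_W(t)-F_{T_\lambda}(t)=\tfrac12J_w(t)+\E\,\Xi+o(1/m+1/n),
\end{equation}
where $w=x^2+z^2-2$ and
\[
\Xi=\frac{T^2+\beta-3+n\alpha_1\alpha_2}{2n}\Phi''(Y)-\frac T{\sqrt{mn}}\Phi'''(Y)
+\Big(\frac1{4m}+\frac{n(\alpha_1+\alpha_2)^2}{8n}\Big)\Phi^{(4)}(Y).
\]

The vector $\mathbf V=(T,\sqrt n\alpha_1,\sqrt n\alpha_2)$ converges in law to a centered normal vector $\mathbf G=(G_0,G_1,G_2)$. Its coordinates are independent, with variances $1$, $\E x^4-1$ and $\E z^4-1$. If $f$ is a polynomial of degree at most two, then
\[
\sup_y\big|\E[f(\mathbf V);T\le y]-\E[f(\mathbf G);G_0\le y]\big|\to0 .
\]
Indeed, for each of $f^+$ and $f^-$, uniform integrability gives convergence at every $y\le\infty$. The convergence is uniform because the functions of $y$ are monotone and the limit is continuous.

For $k\ge1$, the function $y\mapsto\Phi^{(k)}((t-\rho y)/\theta)$ vanishes at infinity, and its total variation does not depend on $t$ or $\lambda$. Integration by parts therefore allows us to replace $\mathbf V$ by $\mathbf G$ in $\E\,\Xi$, with a uniform error $o(1/m+1/n)$.

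Put $Y_0=(t-\rho G_0)/\theta$. Differentiating $\E\Phi(Y_0)=\Phi(t)$ gives $\E\Phi^{(k)}(Y_0)=\theta^k\Phi^{(k)}(t)$. Gaussian integration by parts then gives
\[
\E[G_0\Phi'''(Y_0)]=-\rho\theta^3\Phi^{(4)}(t),\qquad
\E[(G_0^2-1)\Phi''(Y_0)]=\rho^2\theta^2\Phi^{(4)}(t).
\]
Also $\E[wx^2z^2]=B$. By Lemma~\ref{lem:cross}, up to the error allowed in \eqref{eq:edge1}, the right side of \eqref{eq:avg} equals
\[
\frac{(\beta-2)\theta^2}{2n}\Phi''(t)+\Big(\frac{B\rho^2\theta^2}{4n}+\frac{\rho^2\theta^2}{2n}+\frac{\rho\theta^3}{\sqrt{mn}}+\frac{\theta^4}{4m}+\frac{B\theta^4}{8n}\Big)\Phi^{(4)}(t).
\]
Since $\theta^2/n=\rho\theta/\sqrt{mn}=\lambda/m$, this is $\Psi_\lambda(t)/m$. That proves \eqref{eq:edge1}, and \eqref{eq:edge2} follows from Lemma~\ref{lem:Tlambda}. The exponential terms come only from the two lemmas, so they can be omitted under Cram\'er's condition.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:cross} and \ref{lem:Tlambda}}\label{sec:lemmas}

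Fix any $u_0>0$ such that $|g(u)|\le e^{-u^2/4}$ for $|u|\le u_0$, and let $k=\lfloor(n-1)/4\rfloor$. We first show that, for all $\tau>0$,
\begin{equation}\label{eq:far}
\int_{|u|>u_0}|g(u)|^{2k}\,\tau|u|e^{-\tau u^2/2}\,du\le\frac C{\sqrt n}e^{-c\tau}.
\end{equation}
The function $|g|^{2k}$ is a characteristic function, and $(1-|u|/u_0)_+$ has a nonnegative Fourier transform. Hence $\int|g(u)|^{2k}(1-|u-u'|/u_0)_+\,du$ is largest at $u'=0$, where it is $O(n^{-1/2})$. So $|g|^{2k}$ has integral $O(n^{-1/2})$ over every interval of length $u_0$. Summing over such intervals proves \eqref{eq:far}, because $\sum_{j\ge1}\tau(j+1)e^{-\tau j^2u_0^2/2}\le Ce^{-c\tau}$.

In both proofs below $u=\rho\xi/\sqrt n$, so that $\theta^2\xi^2=\tau u^2$.

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $\chi(u)=\E[we^{iuxz}]$. Fourier inversion of $\Phi''$ and independence give
\begin{equation}\label{eq:J}
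J_w(t)=\frac{\theta^2}{2\pi}\int_\R(-i\xi)e^{-i\xi t}e^{-\theta^2\xi^2/2}\chi(u)g(u)^{n-1}\,d\xi .
\end{equation}
By hypothesis, $\chi(u)=\E[w(e^{iuxz}-1-iuxz)]=\E[w(e^{iuxz}-g(u))]$. These two forms give
\[
|\chi(u)|\le Au^2/2,\qquad|\chi(u)|\le\sqrt A\sqrt{1-|g(u)|^2}.
\]

Consider first $|u|>u_0$. Since $\sqrt{1-|g|^2}\,|g|^{2k}\le(2k)^{-1/2}$, we have $|\chi||g|^{n-1}\le C\sqrt{A/n}\,|g|^{2k}$. By \eqref{eq:far}, this range contributes at most $C\sqrt A\,n^{-1}e^{-c\tau}$ to \eqref{eq:J}. Under Cram\'er's condition $\sup_{|u|\ge u_0}|g(u)|<1$. As $\int\tau|u|e^{-\tau u^2/2}du=2$, the contribution is then exponentially small in $n$.

For $|u|\le u_0$, the integrand in \eqref{eq:J} has modulus at most $An^{-1}|\xi|^3e^{-\xi^2/8}$. This proves $\|J_w\|\le CA/n$. For fixed $w$ and $\xi$ we have, uniformly in $\lambda$,
\[
n\,\chi(u)g(u)^{n-1}e^{-\theta^2\xi^2/2}=\frac{\rho^2}2\E[wx^2z^2](-i\xi)^2e^{-\xi^2/2}+o(1).
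\]
The second assertion follows by dominated convergence and the identity $\Phi^{(4)}(t)=\frac1{2\pi}\int(-i\xi)^3e^{-i\xi t-\xi^2/2}d\xi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Tlambda}]
For $\tau\le1$ the first assertion follows from \eqref{eq:BE}. For $\tau>1$ apply \eqref{eq:esseen} with $L\to\infty$. The two transforms are $g(u)^ne^{-\theta^2\xi^2/2}$ and
\[
\widehat H_\lambda(\xi)=e^{-\xi^2/2}\Big(1+\frac{\gamma(i\rho\xi)^3}{6\sqrt n}+\frac{\kappa(i\rho\xi)^4}{24n}+\frac{\gamma^2(i\rho\xi)^6}{72n}\Big).
\]
For $|u|\le u_0$ the first equals $e^{-\xi^2/2+n\ell(u)}$, where
\[
\ell(u)=\log g(u)+\frac{u^2}2=\frac{\gamma(iu)^3}6+\frac{\kappa u^4}{24}+o(u^4).
\]
Take $u_0$ so small that $|\ell(u)|\le u^2/4$ on this range. Expanding $e^{n\ell(u)}$ shows that $n$ times the difference of the transforms is at most $C(\xi^4+\xi^6)e^{-\xi^2/4}$ in modulus. It also shows that this quantity tends to $0$ for fixed $\xi$, uniformly in $\lambda$. So the range $|u|\le u_0$ contributes $o(1/n)$.

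For $|u|>u_0$ we have $|\xi|>u_0\sqrt n$, so $\widehat H_\lambda$ contributes $O(e^{-cn})$. The other transform contributes at most $Cn^{-1/2}e^{-c\tau}$, by \eqref{eq:far} and the inequality $1/|u|\le\tau|u|/u_0^2$.

Finally, $F_{T_\lambda}(t)=\E F_T((t-\theta G)/\rho)$, and comparing transforms gives $H_\lambda(t)=\E H_1((t-\theta G)/\rho)$. Hence $\|F_{T_\lambda}-H_\lambda\|\le\|F_T-H_1\|$. The classical Edgeworth theorems for i.i.d.\ sums \cite[XVI.4]{Feller} state that the right side is $o(n^{-1/2})$ for nonlattice summands, and $o(1/n)$ under Cram\'er's condition.
\end{proof}

\section{Exact rates for random projection}\label{sec:rates}

\subsection{Proof of Theorem \ref{thm:rates}}

The functions $\Phi'',\Phi''',\Phi^{(4)},\Phi^{(6)}$ are linearly independent. So the supremum norm of a linear combination of them is comparable to the sum of the moduli of its coefficients. The coefficient of $\Phi^{(4)}$ in $\Psi_\lambda$ is at least $\frac14$, and in particular $\|\Psi_\lambda\|\ge c$.

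\begin{proof}[Proof of (a)]
Considering $m\le n$ and $m>n$ separately shows that
\begin{equation}\label{eq:absorb}
\frac1n\le C\Big(\frac1m+\frac{\lambda^{3/2}}{\sqrt n}\Big).
\end{equation}
The upper bounds now follow from \eqref{eq:third} and $\eps_n=O(1/n)$.

Let $\gamma\ne0$. If $m\le n^{3/2}$, the exponential term in \eqref{eq:edge2} is $o(1/n)$. The coefficients of $\Phi'''$ and $\Phi^{(4)}$ then give
\[
d_K(W,G)\ge c\Big(\frac{\lambda^{3/2}}{\sqrt n}+\frac1m\Big)-\frac{C\lambda^2}n-o\Big(\frac1m+\frac1n\Big).
\]
The subtracted terms are of smaller order than the first, by \eqref{eq:absorb}. If $m>n^{3/2}$, then $\lambda\ge\frac12$. Multiplying by $(2\lambda)^{-1/2}$ and adding independent centered normal noise of variance $1-(2\lambda)^{-1}$ takes the law of $T_\lambda$ to that of $T_{1/2}$. This operation preserves the law of $G$ and does not increase $d_K$. By \eqref{eq:noise} and Lemma~\ref{lem:Tlambda},
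\[
d_K(W,G)\ge d_K(T_{1/2},G)-C/n\ge c/\sqrt n ,
\]
which is the required bound in this range.

Let $xz$ be lattice. Then $T$ has $O(\sqrt n)$ possible values in $[-2,2]$, so by Chebyshev's inequality it has an atom of mass at least $c/\sqrt n$. By \eqref{eq:edge1}, $F_W$ is within $o(1/m)+C/n$ of a continuous function. Thus, for large $m,n$,
\[
d_K(W,T)\ge c_1/\sqrt n-o(1/m).
\]
On the other hand, \eqref{eq:edge1}, \eqref{eq:BE} and $\|\Psi_\lambda\|\ge c$ give
\[
d_K(W,T)\ge c_2/m-C_2/\sqrt n .
\]
Adding $c_1/(2C_2)$ times the second inequality to the first proves the claim.
\end{proof}

\begin{proof}[Proof of (b)]
Here $\lambda\to0$, so $\Psi_\lambda\to\frac14\Phi^{(4)}$ uniformly, and the right sides of \eqref{eq:edge1} and \eqref{eq:edge2} are $o(1/m)$. It remains to note that $\|H_\lambda-\Phi\|\le C(|\gamma|m^{3/2}/n^2+1/n)$ and $d_K(T_\lambda,T)\le C/\sqrt n$. The function $|\Phi^{(4)}(t)|=|3t-t^3|\Phi'(t)$ is largest at $t^2=3-\sqrt6$, which gives the numerical value.
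\end{proof}

\begin{proof}[Proof of (c)]
By \eqref{eq:edge1}, Lemma~\ref{lem:Tlambda} and the classical expansion of $F_T$,
\[
F_W-F_T=H_\lambda-H_1+\Psi_\lambda/m+o(1/m)+o(n^{-1/2}).
\]
Under Cram\'er's condition the last term is $o(1/n)$. The coefficient of $\Phi'''$ is $\gamma(1-\lambda^{3/2})/(6\sqrt n)$, whose modulus is comparable to $|\gamma|\sqrt n/(m+n)$. Since $(1-\lambda)/n=1/(m+n)$, the other coefficients are $O(1/m)$, and that of $\Phi^{(4)}$ is at least $1/(4m)-C/(m+n)$. Both bounds follow.
\end{proof}

\subsection{Discussion on the assumptions}

For symmetric laws with finite fourth moments, \eqref{eq:edge2} gives $d_K(W,G)=O(1/n)$ when $m=n$. The exponent four cannot be lowered for any of the three laws.

\begin{proposition}\label{prop:moments}
Let $3<q<4$. Suppose that two of $x,z,s$ are symmetric random signs. Suppose that the third is symmetric, and that its modulus exceeds $y$ with probability $cy^{-q}$ for large $y$. Then $n\,d_K(W,G)\to\infty$ as $m=n\to\infty$.
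\end{proposition}

\begin{proof}
Condition on $S$ and on all $|x_j|,|z_j|$. Then $W$ is a bilinear form in independent signs, with variance
\[
\sigma^2=\frac1{2n^3}\sum_{j,k}(S^TS)_{jk}^2\,x_j^2z_k^2
\]
and fourth moment at most $9\sigma^4$. The Paley--Zygmund inequality gives $\p(|W|>\log n)\ge\frac1{16}\p(\sigma>2\log n)$.

We keep only the diagonal terms of $\sigma^2$. If $s$ has the heavy tail, then $\sigma\ge\max_{j,k}S_{jk}^2/\sqrt{2n^3}$, so $\p(\sigma>2\log n)\ge n^{2-3q/4-o(1)}$. If $x$ has it, then $\sigma\ge\max_j|x_j|/\sqrt{2n}$, so the probability is at least $n^{1-q/2-o(1)}$. The same holds for $z$. Both exponents exceed $-1$, whereas $\p(|G|>\log n)=o(1/n)$.
\end{proof}

The exponential term in \eqref{eq:edge2} also reflects a real transition. When $m$ is a large multiple of $n^2$, the added noise is narrower than the lattice spacing of $T$, and the rate $n^{-1/2}$ returns even if $\gamma=0$.

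\begin{proposition}
Assume finite fourth moments and let $xz$ be lattice. There are $K,c>0$ such that $d_K(W,G)\ge c/\sqrt n$ whenever $n$ is large and $m\ge Kn^2$.
\end{proposition}

\begin{proof}
Let $xz$ be supported on a progression with step $\ell$, so that $\rho T$ is supported on one with step $\rho\ell/\sqrt n$. Let $A$ be the set of points of $[-3,3]$ within a quarter step of the latter progression. For $K\ge1$ this is a union of $O(\sqrt n)$ intervals, and $\p(G\in A)\le\frac12+o(1)$. For large $K$,
\[
\p(T_\lambda\in A)\ge1-\frac19-\p\Big(|G|>\frac{\ell\sqrt m}{4n}\Big)\ge\frac34 .
\]
Hence $d_K(T_\lambda,G)\ge c/\sqrt n$, and \eqref{eq:noise} completes the proof.
\end{proof}

\subsection{Discussion and open questions}

The heuristic for the rate $m^{-1/2}$ in \cite{DPZ} takes $X$ to be Gaussian. Given $S$ and $Z$, the variable $W$ is then normal with a random standard deviation $\sigma$. The proof of Proposition~8 of \cite{DPZ} bounds $\sup_t\E|\Phi(t/\sigma)-\Phi(t)|$ from below. The Kolmogorov distance, however, is $\sup_t|\E\Phi(t/\sigma)-\Phi(t)|$. In this expression the term linear in $\sigma^2-\E\sigma^2$ averages to zero, which accounts for the gap between $m^{-1/2}$ and $m^{-1}$.

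Theorem~\ref{thm:rates}(a) gives the optimal general rates for all $m$ and $n$. For particular laws, our expansions do not resolve errors of smaller order than $1/m+1/n$. For example, they do not give the exact order of $d_K(W,T)$ for smooth laws when $m\gg n^{3/2}$. We also do not know whether the same rates hold conditionally on a typical matrix $S$.

For three or more vectors a new term appears. If $m\le n$, the product of the three normalized pairwise inner products has mean
\[
\frac{\E\tr(S^TS)^3}{(mn(m+n))^{3/2}}\ge\frac{(mn)^3/m^2}{(2mn^2)^{3/2}}=\frac1{\sqrt{8m}},
\]
provided $\E s^6<\infty$. So one should expect an expansion of their joint law to contain a correction of order $m^{-1/2}$, although no single inner product has one.

\end{document}
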